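\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\rm E\,}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\cN}{{\cal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\Box$\medskip}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Medians and depth functions for cone orders that are not lattices}

\bigskip

\parbox{25cc}{{\bf Abstract. }{\small Baljozovi\'c and Merkle proved that, for a lattice order in $\R^d$, the intervals of probability greater than $1/2$ have a common point. For the order given by a convex cone, their hypothesis means that the cone has exactly $d$ facets. One additional facet can lower the guaranteed depth from $1/2$ to $1/(d+1)$. We show that a rotation of the cone restores the median, exactly or approximately, for nearly twice as many facets. For every distribution and every cone with $N<2d$ facets, some rotation of the cone has a point of depth at least $\frac12-11\sqrt{\ln(4d)/(2d-N)}$, and at least $\frac12$ if $d$ is a power of two. With $3d-2$ facets, it can happen that no rotation gives more than $\frac13$. For cones with at most $d+r$ facets, the depth that the best rotation guarantees in all dimensions is $(\ln\ln r-\ln\ln\ln r+O(1))/(2\ln r)$. Each lower bound yields a Jensen's type inequality.}}
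\end{center}

\section{Introduction.}

A number $m$ is a median of a real random variable $X$ exactly when
\begin{equation}\label{med}
m\in[a,b]\quad\mbox{whenever}\quad \Prob(X\in[a,b])>\frac12 .
\end{equation}
Only the order of the line enters this description, so it makes sense for any partial order. Baljozovi\'c and Merkle \cite[Theorem 2.1]{bm} (see also \cite{merkle}) proved that such a point exists for every distribution in $\R^d$, provided that the order is suitably regular and that bounded sets have suprema and infima. Their examples are the orders defined by convex cones. However, a cone order has suprema only if the cone is simplicial, that is, a linear image of an orthant. For all other cones, what remains is \cite[Theorem 5.1]{bm}, a form of Rado's theorem \cite{rado}: the threshold $1/2$ in (\ref{med}) has to be raised to $1-\frac1{d+1}$. In the language of depth functions \cite{small,zs}, the guaranteed depth drops from $1/2$ to $1/(d+1)$.

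Later work explains both constants by Helly numbers. A family of sets with Helly number $h$ guarantees the depth $1/h$; see Basu and Oertel \cite{bo}, and Molchanov and Nagy \cite[Theorem 2.7]{mn}, who show that this is exact for translates of a convex body. In Section 2 we apply this known principle to cones. It shows that, as long as the cone is kept in a fixed position, the median theorem cannot be extended to a single non-simplicial cone.

The position of the cone is a choice of coordinates, and already the coordinate-wise median depends on that choice. In this paper we keep the shape of the cone and allow it to be rotated. Our main result, Theorem \ref{main}, extends the median theorem for cone orders from $d$ facets to fewer than $2d$ facets. The depth is $1/2-o(1)$ when $2d$ exceeds the number of facets by much more than $\ln d$, and there is no error at all when $d$ is a power of two. An example with $3d-2$ facets shows that the range is optimal up to the factor $3/2$. In Section 4 we allow any number $d+r$ of facets, and we find the first two terms of the best guarantee that depends on $r$ only. Section 5 contains the resulting Jensen's inequality. Proofs are collected in the Appendix.

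The closest earlier result on nearly perfect depth is Klartag's \cite{klartag}: an absolutely continuous distribution in high dimension has nearly radial marginals of low dimension. We borrow his idea of combining a well spread position of the distribution with a random choice of directions. In our problem the directions span the whole space, so passing to a marginal is not enough, and we deal with the remaining coordinates by the Borsuk--Ulam theorem. The test map, an odd function taken modulo linear functions, comes from work on polytopes circumscribed about bodies of constant width \cite{hms,kup}. Depth along random directions has been studied for log-concave distributions in \cite{blo}; here the distribution is arbitrary. Other borrowed tools are credited where they are used.

{\em Notations.} Throughout, $d\ge2$, and $X$ is a random vector in $\R^d$ with distribution $P$. A rotation is an element of $SO(d)$, and a random rotation has the Haar distribution. We write $x_T$ for the orthogonal projection of $x$ to a subspace $T$, and $\gamma$ for the standard normal distribution. The letters $C,C_0,C_1,\ldots$ denote positive absolute constants.

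\section{Cone orders and their depth functions.}

By a {\em cone} we mean a closed convex cone $K\subset\R^d$ which has interior points and contains no line. It defines the order $x\preceq y\iff y-x\in K$, with intervals $[a,b]=(a+K)\cap(b-K)$. As in \cite{bm}, the depth function and its level sets are
\[
D(x;P,K)=\inf\{1-P([a,b])\;|\;x\notin[a,b]\},
\]
\[
S_\alpha(P,K)=\{x\;|\;D(x;P,K)\ge\alpha\}=\bigcap_{P([a,b])>1-\alpha}[a,b].
\]
Admitting the unbounded intervals $a+K$ and $b-K$ changes nothing, since they are increasing unions of bounded ones. For $\alpha>0$ the set $S_\alpha$ is compact and convex. The points of $S_{1/2}$ are the {\em medians}.

Let $\cN(K)$ be the set of inner unit normals at those boundary points of $K$ where the supporting hyperplane is unique. For a polyhedral cone these are the normals of the facets. The next lemma is a form of \cite[Corollary 5.1]{bm}.

\begin{lem}\label{half}
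For every cone $K$, every $P$ and every $x$,
\[
D(x;P,K)=\inf\{\Prob(\ip uX\ge\ip ux)\;|\;u\in\pm\cN(K)\}.
\]
\end{lem}

Let $h(K)$ be the largest size of a minimal linearly dependent subset of $\pm\cN(K)$. Boltyanskii \cite{bolt} expressed Helly numbers in such terms. Together with the principle from \cite{bo,mn}, this gives the guaranteed depth for a fixed cone.

\begin{thm}\label{fixed}
For every cone $K$,
\[
\min_P\max_x D(x;P,K)=\frac1{h(K)} .
\]
If $K$ is simplicial then $h(K)=2$, and otherwise $4\le h(K)\le d+1$.
\end{thm}

In particular, the assertion of \cite[Example 2.1]{bm} that cone orders satisfy the hypotheses of the median theorem is correct only for simplicial cones.

\begin{exm}\label{onemore}
For $d\ge3$, let $K$ be given by $x_1,\ldots,x_d\ge0$ and $x_1+x_2\ge x_3+\cdots+x_d$. It has $d+1$ facets, and the only linear relation among their normals involves all of them. So $h(K)=d+1$, and $K$ guarantees no more than the halfspace depth does. \eop
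\end{exm}

\section{Medians for rotated cones.}

The loss in Example \ref{onemore} disappears once the cone may be rotated. The following theorem is our main result.

\begin{thm}\label{main}
Let $K\subset\R^d$ be a polyhedral cone with $N<2d$ facets, and let $P$ be any probability distribution on $\R^d$.
\begin{itemize}
\item[(i)] There exist a rotation $\rho$ and a point $m$ such that
\[
D(m;P,\rho K)\ge\frac12-11\sqrt{\frac{\ln(4d)}{2d-N}} .
\]
\item[(ii)] If $d$ is a power of two, there exists a rotation $\rho$ such that all intervals of $\rho K$ with probability greater than $1/2$ have a common point. The same holds in any dimension if $N\le d+1$, or if $N<d+2^\nu$, where $2^\nu$ divides $d$.
\end{itemize}
\end{thm}

For instance, every cone with at most $1.99\,d$ facets can be placed so that the maximal depth is at least $1/2-O(\sqrt{\ln d/d})$. Nothing is assumed about the angles between the facets. By Theorem \ref{fixed}, the rotation in (ii) has to depend on $P$ as soon as $N>d$.

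The next example shows that neither part extends to $3d-2$ facets.

\begin{exm}\label{triangle}
Let $d\ge3$ and $N\ge3d-2$. The sphere $\{u\;|\;|u|=1,\ \ip u{(1,\ldots,1)}=1\}$ contains the standard basis $u_1,\ldots,u_d$, and it is not covered by finitely many hyperplanes through the origin. So we can choose further points $u_{d+1},\ldots,u_N$ on it in such a way that any $d$ of the $u_i$ are linearly independent. None of the $u_i$ is a nonnegative combination of the others. Hence
\[
K=\{x\;|\;\ip{u_i}x\ge0,\ i=1,\ldots,N\}
\]
is a cone with exactly $N$ facets. Let $P$ be uniform on the vertices $x_1,x_2,x_3$ of an equilateral triangle. We claim that
\[
D(m;P,\rho K)\le\frac13\quad\mbox{for all $\rho$ and all $m$.}
\]
Rotating the triangle instead of the cone, we may take $\rho$ to be the identity. Suppose that $m$ has a greater depth, and put $z_j=x_j-m$. By Lemma \ref{half}, for each $i$ the middle one of the three numbers $\ip{u_i}{z_j}$ is zero. Since $N>3(d-1)$, one of the $z_j$, say $z_1$, is orthogonal to $d$ of the normals. So $z_1=0$, and then $\ip{u_i}{z_2}\ip{u_i}{z_3}\le0$ for all $i$. Summing over $i\le d$ gives $\ip{z_2}{z_3}\le0$. This is impossible, because the angle of the triangle at $x_1$ is $\pi/3$. \eop
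\end{exm}

We do not know where between $2d$ and $3d$ the transition occurs, nor whether the error term in (i) is needed.

\section{Cones with many facets.}

With more facets the depth has to decrease. We show that it decreases very slowly, and that it can be bounded in terms of the excess $r=N-d$ alone. Here almost any rotation will do.

\begin{thm}\label{random}
Let $K\subset\R^d$ be a polyhedral cone with $d+r$ facets, let $P$ be any distribution, and let $\rho$ be a random rotation. Then for $0<\alpha\le1/2$,
\[
\Prob\big(S_\alpha(P,\rho K)=\emptyset\big)\le r\,(C\alpha)^{1/(2\alpha)} .
\]
\end{thm}

The dimension does not appear in the bound. For $r=0$ the bound vanishes, in agreement with the median theorem. The constant $C$ in our proof is large, but the exponent is the right one, even if the rotation is chosen in the best way.

\begin{thm}\label{sharp}
For every large integer $k$ there exist a dimension $d$, a cone $K\subset\R^d$ with at most $(Ck)^{k/2}$ facets, and a distribution $P$, such that $D(x;P,\rho K)\le\frac1{k+1}$ for all rotations $\rho$ and all $x$.
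\end{thm}

The quantity $k^{-k/2}$ is, up to an exponential factor, the solid angle of a regular $k$-dimensional simplex; see \cite{kkppt} for its role in a different problem on deep points.

\begin{cor}\label{asym}
Let $\alpha(r)$ be the infimum of $\sup_{\rho,x}D(x;P,\rho K)$ over all $d$, all cones $K\subset\R^d$ with at most $d+r$ facets, and all $P$. Then
\[
\alpha(r)=\frac{\ln\ln r-\ln\ln\ln r+O(1)}{2\ln r},\qquad r\to\infty .
\]
A random rotation attains a depth of this size with probability tending to one, uniformly in $d$, $K$ and $P$.
\end{cor}

\section{Jensen's inequality for cone orders.}

Slightly extending the definition in \cite{bm}, call $f:\R^d\to\R$ a {\em C-function} for a cone if each non-empty set $\{f\le t\}$ is an intersection of intervals of that cone, bounded or not. The argument of \cite[Theorem 7.2]{bm} turns our depth bounds into the following inequality.

\begin{cor}\label{jensen}
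Let $m\in S_\alpha(P,\rho K)$, with $\alpha>0$ and $\rho$ given by Theorem \ref{main} or Theorem \ref{random}. Then for every C-function $f$ for $\rho K$, the value $f(m)$ does not exceed the largest quantile of order $1-\alpha$ of $f(X)$. In the cases of Theorem \ref{main}(ii), it does not exceed the largest median of $f(X)$.
\end{cor}

For non-simplicial cones, the order of the quantile guaranteed by \cite{bm} is $d/(d+1)$.

\appendix
\section{APPENDIX: PROOFS AND AUXILIARY RESULTS}

{\sc Proof of Lemma \ref{half}.} By \cite[Theorem 18.8]{rock}, $K$ is the intersection of the halfspaces $\{\ip u\cdot\ge0\}$, $u\in\cN(K)$. So if $x\notin[a,b]$, there is $u\in\pm\cN(K)$ with $\ip uy<\ip ux$ for all $y\in[a,b]$. This gives the inequality $\ge$.

Conversely, let $u\in\cN(K)$ be the unique normal at a boundary point $p$; then $\ip up=0$. The open sets ${\rm int}\,K-\lambda p$ increase with $\lambda>0$. Their union is an open convex cone whose dual cone is the ray of $u$, so it equals $\{\ip u\cdot>0\}$. Let $F$ be a compact subset of $\{y\;|\;\ip uy<\ip ux\}$, and choose $b_0$ with $\max_F\ip u\cdot<\ip u{b_0}<\ip ux$. For large $\lambda$, the point $b=b_0+\lambda p$ satisfies $F\subset b-K$, while $x\notin b-K$. Since $K$ has interior points, also $F\subset a+K$ for some $a$. Thus $D(x;P,K)\le1-P(F)$, and we take the supremum over $F$. The case of $-u$ is symmetric. \eop

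For a fixed $\alpha\in(0,1/2]$, put
\begin{equation}\label{Q}
Q(u)=\max\{q\;|\;\Prob(\ip uX\ge q)\ge\alpha\},\qquad u\in\R^d .
\end{equation}
This function is positively homogeneous, upper semicontinuous, and bounded on the unit sphere. It satisfies $\Prob(\ip uX>Q(u))\le\alpha$ and $-Q(-u)\le Q(u)$. By Lemma \ref{half},
\begin{equation}\label{SQ}
S_\alpha(P,K)=\{x\;|\;\ip ux\le Q(u)\mbox{ for all }u\in\pm\cN(K)\}.
\end{equation}

{\sc Proof of Theorem \ref{fixed}.} Let $h=h(K)$ and $\alpha=1/h$. By (\ref{SQ}), $S_\alpha$ is the intersection of the halfspaces $\{\ip u\cdot\le q\}$ with $u\in\pm\cN(K)$ and $q>Q(u)$. Each of them has probability greater than $1-1/h$. Some $2d$ of them have a compact intersection, because $\cN(K)$ spans $\R^d$. So if $S_\alpha$ is empty, finitely many of them have an empty intersection, and Farkas' lemma gives $c_i\ge0$ with $\sum c_iu_i=0$ and $\sum c_iq_i<0$. We may take $c$ on an extreme ray of $\{c\ge0\;|\;\sum c_iu_i=0\}$. Then the $u_i$ with $c_i>0$ form a minimal dependent set. Hence at most $h$ of the halfspaces have an empty intersection, which their probabilities forbid.

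Next, take a minimal dependent set $u_1,\ldots,u_h$, with signs chosen so that $\sum c_iu_i=0$ and all $c_i>0$. Choose $x_j$ with $\ip{u_i}{x_j}=-1$ for all $i\ne j$, and let $P$ be uniform on $x_1,\ldots,x_h$. Every $x$ has $\ip{u_i}x\ge0$ for some $i$, so its depth is at most $1/h$.

Finally, $h=2$ if and only if $\cN(K)$ is a basis, that is, $K$ is simplicial. The elements of $\cN(K)$ span distinct extreme rays of the dual cone, which contains no line. So any three of them are independent, and $h\neq3$. \eop

For Theorem \ref{main} we need two lemmas. Call $P$ {\em regular} if it is a finite mixture of nondegenerate normal distributions. The first lemma says that the direction of $X$ becomes well spread after a few dimensions are removed. The matrix $\Gamma^{-1}$ in its proof is a regularized Tyler scatter matrix \cite{ot}.

\begin{lem}\label{spread}
Let $P$ be regular and let $t$ be an integer with $1\le t\le d/2$. There is a subspace $H$ of codimension $t$ such that $\Theta=X_H/|X_H|$ satisfies $\E\ip\Theta v^2<36/t$ for all unit vectors $v$.
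\end{lem}

\begin{proof}
For positive definite $\Gamma$ with eigenvalues $\lambda_1\le\cdots\le\lambda_d$, let
\[
F(\Gamma)=\frac t2\,\E\ln\frac{\ip{\Gamma X}X}{|X|^2}+{\rm tr}\,\Gamma-\ln\det\Gamma .
\]
Since $X/|X|$ has a bounded density on the sphere, the expectation is at least $\ln\lambda_d-c$, with $c$ independent of $\Gamma$. Hence
\[
F(\Gamma)\ge\sum_j\Big(\lambda_j-\big(1-\frac t{2d}\big)\ln\lambda_j\Big)-\frac{ct}2 ,
\]
and $F$ attains its minimum. At a minimizer, put $\xi=\Gamma^{1/2}X/|\Gamma^{1/2}X|$. The vanishing of the derivative reads
\begin{equation}\label{tyler}
\frac t2\,\E\xi\xi^{\top}=I-\Gamma .
\end{equation}
So $\lambda_d\le1$ and $\sum(1-\lambda_j)=t/2$, which gives $\lambda_{t+1}\ge1/2$.

In the eigenbasis of $\Gamma$, split vectors into blocks $(x_1,x_2,x_3)$ of lengths $t,t,d-2t$, and let $\Gamma_1,\Gamma_2,\Gamma_3$ be the corresponding blocks of $\Gamma$. Put $B=(I-\Gamma_1/2)^{1/2}$; its eigenvalues lie in $[2^{-1/2},1]$. For $R\in O(t)$ define $J:\R^d\to\R^{d-t}$ by
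\[
Jx=\big((\Gamma_1/2)^{1/2}x_1+BRx_2,\ x_3\big).
\]
Then $JJ^\top=I$, so $J$ identifies $H=(\ker J)^\perp$ isometrically with $\R^{d-t}$. Under this identification $\Theta=L\xi/|L\xi|$, where $L=J\Gamma^{-1/2}$, that is,
\[
L\xi=\big(2^{-1/2}\xi_1+BR\,\Gamma_2^{-1/2}\xi_2,\ \Gamma_3^{-1/2}\xi_3\big).
\]
The bounds on the eigenvalues give $\|L\|^2\le5/2$ and
\[
|L\xi|^2\ge\frac12+\zeta,\qquad \zeta=\sqrt2\,\ip{B\xi_1}{R\,\Gamma_2^{-1/2}\xi_2}.
\]
The average of $\zeta^2$ over $R\in O(t)$ is at most $4|\xi_1|^2|\xi_2|^2/t\le1/t$. Fix $R$ with $\E\zeta^2\le1/t$. Then $\Prob(|L\xi|^2<1/4)\le16/t$, and by (\ref{tyler}),
\[
\E\ip\Theta v^2\le4\,\E\ip{L\xi}v^2+\frac{16}t<4\cdot\frac52\cdot\frac2t+\frac{16}t=\frac{36}t . \qedhere
\]
\end{proof}

The second lemma rests on the spherical Brascamp--Lieb inequality of Barthe, Cordero-Erausquin and Maurey \cite{bcm}, which extends \cite{cll}. It states the following. Let $\omega$ be uniform on the unit sphere of a euclidean space, and let unit vectors $\theta_j$ and numbers $c_j>0$ satisfy $\sum_jc_j\theta_j\theta_j^\top\le I$. Then for nonnegative Borel functions $f_j$,
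\begin{equation}\label{BL}
\E\prod_jf_j(\ip\omega{\theta_j})^{c_j/2}\le\prod_j\big(\E f_j(\ip\omega{\theta_j})\big)^{c_j/2}.
\end{equation}

\begin{lem}\label{conc}
Let $H$ be as in Lemma \ref{spread}, with $\dim H\ge2$, and let $\omega$ be uniform on the unit sphere of $H$. For $a\in H^\perp$ and $b,q\in\R$, put $p(\omega)=P(\{x\;|\;\ip{a+b\omega}x\ge q\})$. Then for $\eps>0$,
\[
\Prob\big(|p(\omega)-\E p(\omega)|>\eps\big)\le2e^{-t\eps^2/36}.
\]
\end{lem}

\begin{proof}
Put $\kappa=t/36$. Let $x_1,x_2,\ldots$ be an independent sample from $P$, let $\theta_j$ be the direction of $(x_j)_H$, and let $I_j(\omega)$ be the indicator of $\ip{a+b\omega}{x_j}\ge q$. By the law of large numbers and Fubini's theorem, we can fix the sample so that $\frac\kappa n\sum_{j\le n}\theta_j\theta_j^\top\le I$ for all large $n$, and $p_n=\frac1n\sum_{j\le n}I_j\to p$ for almost all $\omega$.

Each $I_j$ is a function of $\ip\omega{\theta_j}$. Apply (\ref{BL}) with $c_j=\kappa/n$ and $f_j=\exp(\lambda(I_j-\E I_j))$. By Hoeffding's lemma $\E f_j\le e^{\lambda^2/8}$, so in the limit
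\[
\E\exp\Big(\frac{\lambda\kappa}2(p-\E p)\Big)\le e^{\lambda^2\kappa/16}.
\]
Markov's inequality with $\lambda=\pm4\eps$ gives the assertion.
\end{proof}

{\sc Proof of Theorem \ref{main}.} Let $u_1,\ldots,u_N$ be the unit normals of $K$, and put $r=N-d$. The subspace $\Lambda=\{(\ip{u_i}y)_{i\le N}\;|\;y\in\R^d\}$ of $\R^N$ has codimension $r$.

It suffices to treat regular distributions, which are weakly dense. Indeed, let $P_n\to P$ weakly and $m_n\in S_\alpha(P_n,\rho_nK)$, with $\alpha>0$. By tightness the numbers $\ip{\rho_nu_i}{m_n}$ are bounded, hence so are the $m_n$. Along a subsequence $(\rho_n,m_n)\to(\rho,m)$. Lemma \ref{half} and the portmanteau theorem for the closed set $[0,\infty)$ give $m\in S_\alpha(P,\rho K)$. From now on $P$ is regular.

(i) We may assume that the asserted bound is positive, so $d\ge4$. Let
\[
t=\min\{2d-N,\lfloor d/2\rfloor\}\ge(2d-N)/3 ,
\]
and take $H$ from Lemma \ref{spread}. Let $\omega$ be uniform on the unit sphere of $H$ and independent of $X$. For $a\in H^\perp$ with $|a|\le1$, put
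\[
Z_a=\big\langle a+\sqrt{1-|a|^2}\,\omega,\ X\big\rangle .
\]
The distribution function of $Z_a$ is strictly increasing, and it is jointly continuous in $a$ and its argument. So $Z_a$ has a unique median $g(a)$, which is continuous in $a$. Since $Z_{-a}$ is distributed as $-Z_a$, the function $g$ is odd.

We first choose the rotation on $H^\perp$. The linear isometric embeddings $U:H^\perp\to\R^d$ form a Stiefel manifold, which is $(d-t-1)$-connected. The map
\[
U\mapsto\big(g(U^\top u_i)\big)_{i\le N}+\Lambda\in\R^N/\Lambda
\]
is continuous and odd. By the Borsuk--Ulam theorem, an $(n-1)$-connected space with an involution admits no odd map to $S^{n-1}$ \cite[Proposition 5.3.2]{matbu}. As $r\le d-t$, our map has a zero. Thus there are $U$ and $y\in\R^d$ such that, with $a_i=U^\top u_i$,
\begin{equation}\label{consistent}
g(a_i)=\ip{u_i}y,\qquad i=1,\ldots,N .
\end{equation}

The rest of the rotation is chosen at random. Fix a rotation $\rho_0$ such that $\rho_0^\top$ agrees with $U$ on $H^\perp$. Put $\rho=R\rho_0$, where $R$ is a random rotation of $H$ that fixes $H^\perp$ pointwise, and put $m=\rho y$. Then $\rho u_i$ is distributed as $a_i+\sqrt{1-|a_i|^2}\,\omega$. By (\ref{consistent}), $\ip{\rho u_i}m=g(a_i)$ does not depend on $R$. Therefore
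\[
p_i=P(\{x\;|\;\ip{\rho u_i}x\ge\ip{\rho u_i}m\})
\]
is a random variable of the kind in Lemma \ref{conc}, and $\E p_i=\Prob(Z_{a_i}\ge g(a_i))=1/2$.

Let $\eps=6\sqrt{\ln(4d)/t}$. The probability that $|p_i-1/2|>\eps$ for some $i$ is at most $2N/(4d)<1$. For any other outcome, Lemma \ref{half} gives $D(m;P,\rho K)\ge1/2-\eps$. Since $6\sqrt3<11$, this proves (i).

(ii) Let $\mu(u)$ be the median of $\ip uX$. It is an odd continuous function on the unit sphere. It suffices to find a zero of
\[
\Phi:SO(d)\to\R^N/\Lambda,\qquad\Phi(\rho)=\big(\mu(\rho u_i)\big)_{i\le N}+\Lambda .
\]
Indeed, then $\mu(\rho u_i)=\ip{\rho u_i}{\rho y}$ for some $y$ and all $i$, so $\rho y$ is a median. For $r=0$ there is nothing to prove. For $r=1$, $\Phi$ is a real function with mean zero on a connected group, so it vanishes somewhere.

Now let $2^\nu\ge2$ be the largest power of two dividing $d$. Then $-I\in SO(d)$ and $\Phi(-\rho)=-\Phi(\rho)$. We use the theorem of Gitler and Handel \cite{gh} on projective Stiefel manifolds, for $(d-1)$-frames. It says that the class $w\in H^1(SO(d)/\{\pm I\};{\bf Z}_2)$ of the double cover has $w^j\ne0$ exactly for $j<j_0$, where $j_0$ is the least $j\ge2$ with $\binom dj$ odd. Here $j_0=2^\nu$. If $\Phi$ had no zero, $w$ would be pulled back from the projective space of dimension $r-1$. Then $w^r=0$, and so $r\ge2^\nu$. \eop

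We turn to Theorem \ref{random}. The next lemma combines Carath\'eodory's theorem with Maurey's approximate version of it. The idea that exact constraints and sampling accuracy can be had together, at the price of a little slack, is that of Bansal's sub-isotropic rounding \cite{bansal}. We give a direct proof of the form that we need.

\begin{lem}\label{sparse}
Let $Y$ be a random vector. Let $V$ be a space of real functions, integrable for the distribution of $Y$, which contains the constants and has dimension at most $q$. Let $e$ be a function with values in $\R^n$ and $\E|e(Y)|^2<5$. For any $\eta\in(0,1)$ and $b>0$ there is a probability measure $\nu$, supported on at most $q/(1-\eta)+b$ points, such that
\[
\int v\,d\nu=\E v(Y)\quad(v\in V),\qquad\Big|\int e\,d\nu-\E e(Y)\Big|^2\le\frac5{\eta b}.
\]
\end{lem}

\begin{proof}
The mean of a finite-dimensional random vector lies in the convex hull of its values. So we may assume that $Y$ takes finitely many values $y_i$ with probabilities $p_i$, without changing the means of $e$, $|e|^2$ and the functions in $V$. Repeating points, we may assume $p_i\le1/b$. Write $e_i=e(y_i)$ and choose $a_i>|e_i|^2$ with $\sum p_ia_i\le5$. Among weights $w_i\in[0,1/b]$ that give the correct means on $V$, minimize
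\[
\Psi(w)=\Big|\sum(w_i-p_i)e_i\Big|^2+\frac1\eta\sum a_iw_i\Big(\frac1b-w_i\Big).
\]
At a minimizer, the first term is at most $\Psi(p)\le5/(\eta b)$. Since $\sum w_i=1$, at most $b$ weights equal $1/b$.

Let $f$ weights lie strictly between $0$ and $1/b$. Their variations $z$ that preserve the means on $V$ form a space of dimension at least $f-q$. On this space the second derivative of $\Psi$ is nonnegative, that is, $|\sum z_ie_i|^2\ge\eta^{-1}\sum a_iz_i^2$. So the Gram matrix of the corresponding $f$ vectors $e_i/\sqrt{a_i}$ has at least $f-q$ eigenvalues not less than $1/\eta$. Its trace is at most $f$, hence $f\le q/(1-\eta)$.
\end{proof}

If $Q$ were convex, we would have $\E Q(Y)\ge0$ for every centered $Y$. The next lemma says that this can fail only when $Y$ is far from normal.

\begin{lem}\label{entropy}
Let $k=1/\alpha\ge2$ and let $Q$ be given by (\ref{Q}). Suppose that $Y$ has a density at most $M$ with respect to $\gamma$, that $\E Y=0$, and that $\E Q(Y)<0$. Then $M\ge(k/C_0)^{k/2}$.
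\end{lem}

\begin{proof}
Write $\KL$ for relative entropy, and let $\Sigma$ be the covariance matrix of $Y$. Then
\[
\KL(\Sigma^{-1/2}Y\,\|\,\gamma)=\KL(Y\,\|\,\gamma)-\KL(N(0,\Sigma)\,\|\,\gamma)\le\ln M .
\]
Replacing $Y$ by $\Sigma^{-1/2}Y$ and $X$ by $\Sigma^{1/2}X$ does not change the random variable $Q(Y)$. So we assume that $\Sigma=I$, and of the density bound we keep only $\KL(Y\|\gamma)\le\ln M$. For a subspace $T$, let $\Ent(T)$ be the relative entropy of $Y_T$ with respect to the standard normal distribution on $T$. Then $0\le\Ent(T)\le\ln M$.

{\em Claim.} Let $t=\dim T<k-2$, and put
\[
\eta=\frac{k-t-2}{3k},\qquad\kappa=\frac12\ln\frac{\eta^3k}{320}.
\]
Then there is a unit vector $v\perp T$ with $\Ent(T+\R v)>\Ent(T)+\kappa$.

The claim implies the lemma. Apply it successively for $t=0,\ldots,\ell-1$, where $\ell=\lfloor k\rfloor-2$. This gives
\[
\ln M\ge\frac12\ln\frac{(\ell!)^3}{(8640\,k^2)^\ell}=\frac k2\ln k-O(k).
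\]
Suppose now that the claim fails for some $T$, and put $\delta=e^{-\kappa}/8$.

{\em Step 1.} We show that for every $w\in\R^d$, with $\sigma={\rm dist}(w,T)$,
\begin{equation}\label{anti}
\E\min\{|\ip Yw|,\sigma\}\ge2\delta\sigma .
\end{equation}
By scaling we may assume $w=w_T+v$ with $|v|=1$. Let $Z$ be standard normal and independent of $Y$. By the chain rule, the relative entropy of $(Y_T,\ip Yv)$ with respect to $(Y_T,Z)$ is $\Ent(T+\R v)-\Ent(T)\le\kappa$. Put $\tau=4e^\kappa$. The variational formula for relative entropy gives
\[
-\tau\,\E\min\{|\ip Yw|,1\}\le\kappa+\ln\E\exp\big(-\tau\min\{|\ip Y{w_T}+Z|,1\}\big).
\]
The last expectation is at most $e^{-\tau}+\sqrt{2/\pi}/\tau<1.2/\tau$. So the right hand side is less than $\ln0.3<-1$, and (\ref{anti}) follows since $1/\tau=2\delta$.

{\em Step 2.} Since $t+2=(1-3\eta)k$, the number $n_0=(t+2)/(1-\eta)+\eta k$ is less than $(1-\eta)k$. Choose $\eps>0$ with
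\begin{equation}\label{n0}
n_0(\alpha+\eps)<1-\eta .
\end{equation}
By the uniform law of large numbers for halfspaces \cite{vc}, there are points $x_1,\ldots,x_n$ such that every open halfspace of probability at most $\alpha$ contains at most $(\alpha+\eps)n$ of them. Put $F_j(y)=\ip y{x_j}-Q(y)$. Then $\E F_j(Y)>0$, and
\begin{equation}\label{few}
\#\{j\;|\;F_j(y)>0\}\le(\alpha+\eps)n\quad\mbox{for every }y .
\end{equation}

The function $s\mapsto\E\min\{|F_j(Y)|,s\}-\delta s$ is concave and continuous on $[0,\infty)$, vanishes at $0$, and tends to $-\infty$. So it is nonnegative exactly on an interval $[0,s_j]$. Renumber the points so that $s_1$ is the least of the $s_j$, and let $\sigma_j={\rm dist}(x_j-x_1,T)$. Since $\ip y{x_j-x_1}=F_j(y)-F_1(y)$, the inequality $\sigma_j>s_j$ would contradict (\ref{anti}). Hence $\sigma_j\le s_j$. So the functions $G_j=F_j+\min\{|F_j|,\sigma_j\}$ satisfy
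\begin{equation}\label{G}
\E G_j(Y)>\delta\sigma_j,\qquad\mbox{and}\qquad G_j(y)>0\ \Longrightarrow\ F_j(y)>0 .
\end{equation}

{\em Step 3.} Let $V$ be spanned by $1$, $F_1$ and the functions $\ip\cdot w$ with $w\in T$. Then $\dim V\le t+2$. If $\sigma_j>0$, let $\sigma_jv_j$ be the component of $x_j-x_1$ orthogonal to $T$, and put
\[
e_j(y)=\ip y{v_j}+\min\{|F_j(y)|/\sigma_j,1\}.
\]
If $\sigma_j=0$, put $e_j=0$. In both cases $G_j-\sigma_je_j\in V$. Also $\E e_j(Y)^2\le4$, because $\Sigma=I$.

Apply Lemma \ref{sparse} to $e=n^{-1/2}(e_1,\ldots,e_n)$ with $b=\eta k$. We get a measure $\nu$ on at most $n_0$ points, with the correct means on $V$, such that
\[
\frac1n\sum_j\Big(\int e_j\,d\nu-\E e_j(Y)\Big)^2\le\frac5{\eta^2k}=\eta\delta^2 .
\]
For at least $(1-\eta)n$ indices $j$, the difference in brackets is at most $\delta$ in absolute value. For these $j$, (\ref{G}) gives $\int G_j\,d\nu>0$, so $F_j$ is positive at some point of the support of $\nu$. By (\ref{few}), $(1-\eta)n\le n_0(\alpha+\eps)n$. This contradicts (\ref{n0}) and proves the claim.
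\end{proof}

{\sc Proof of Theorem \ref{random}.} Let $u_1,\ldots,u_N$ be the unit normals of $K$, and let $W=\{c\in\R^N\;|\;\sum c_iu_i=0\}$, a space of dimension $r$. By (\ref{SQ}), $S_\alpha(P,\rho K)$ is empty exactly when the non-empty box $\prod_i[-Q(-\rho u_i),Q(\rho u_i)]$ misses $W^\perp$. By separation, this happens exactly when
\begin{equation}\label{cert}
\sum_iQ(c_i\rho u_i)<0\quad\mbox{for some $c\in W$ with }\sum_i|c_i|=1 .
\end{equation}
The sum is continuous in $c$, so $c=c(\rho)$ can be chosen measurably from a countable dense set. Let $p$ be the probability of (\ref{cert}), and assume $p>0$.

By Auerbach's lemma, $W$ with the $\ell_1$ norm has a basis of unit vectors $c^1,\ldots,c^r$ whose coordinate functionals have norm one. Put $s_i=\sum_l|c^l_i|$. Then $\sum s_i=r$, and $|c_i|\le s_i$ for every $c$ as in (\ref{cert}).

Draw $\rho$ conditionally on the event (\ref{cert}). Then draw an index $i$ with probability $|c_i(\rho)|$, and put $\xi={\rm sign}(c_i(\rho))\,\rho u_i$. We have $\E\xi=0$ because $c(\rho)\in W$, and $\E Q(\xi)<0$ by (\ref{cert}). Without the conditioning, each $\pm\rho u_i$ is uniform on the sphere. So the density of $\xi$ with respect to the uniform distribution is at most $2\sum s_i/p=2r/p$.

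Let $Y$ be $\xi$ times the length of an independent standard normal vector. Lemma \ref{entropy} applies to $Y$ and gives $2r/p\ge(k/C_0)^{k/2}$, where $k=1/\alpha$. The theorem follows with $C=2C_0$. \eop

{\sc Proof of Theorem \ref{sharp}.} Let $d=k^7$, and let $P$ be uniform on $k+1$ orthonormal vectors. For any orthonormal $f_0,\ldots,f_k$, let $\bar f$ be their mean and let $T$ be the span of the $f_j-\bar f$. For $w\perp T$ put
\[
A=\{u\;|\;\ip u{f_j-\bar f}<0\ \ (1\le j\le k),\ \ \ip uw\ge0\}.
\]
It suffices to construct $K$ so that $\pm\cN(K)$ meets every set $A$ of this form. Indeed, this property is preserved by rotations. Let $f_0,\ldots,f_k$ be the atoms of $P$. Since the $f_j-\bar f$ sum to zero, any $x$ can be written, after renumbering, as $\bar f+w-\sum_{j\ge1}c_j(f_j-\bar f)$ with $c_j\ge0$ and $w\perp T$. For $u\in A$ we then have $\ip ux\ge\ip u{\bar f}>\ip u{f_j}$ for all $j\ge1$. So $x$ has depth at most $1/(k+1)$.

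The first $k$ inequalities defining $A$ hold if $\ip u{f_0}>3\sqrt k$ and $|\ip u{f_j}|<1/\sqrt k$ for $j\ge1$. Under $\gamma$, the last inequality is independent of the first $k$. Hence $\gamma(A)\ge(C_1k)^{-k/2}$.

Fix a unit vector $e$, and let $G=\{u\;|\;|\ip ue|\ge\tau\}$, where $\tau=1/(2\sqrt{k+1})$. Put $z_j=f_0-f_j$ for $j\ge1$. Let $z_0\perp T$ be a unit vector with $|\ip{z_0}e|=|e_{T^\perp}|$ and $\ip{z_0}w\ge0$. Each $z_j$ satisfies $A+z_j\subset A$ and $|z_j|^2\le2$. Moreover $\sum_{j\ge1}\ip{z_j}e^2\ge|e_T|^2$, so one of $z_0,\ldots,z_k$, call it $z$, has $|\ip ze|\ge2\tau$.

Translation by $z$ maps $A\setminus G$ into $A\cap G$. On the set $\{\ip uz\le2k\}$ it lowers the normal density by a factor at most $e^{2k+1}$, and the complement of that set has measure at most $e^{-k^2}$. Thus $\gamma(A)\le(1+e^{2k+1})\gamma(A\cap G)+e^{-k^2}$. For large $k$ we get
\[
\gamma(A\cap G)\ge\eps:=(C_2k)^{-k/2}.
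\]

Each set $A\cap G$ is the intersection of $G$ with at most $k+1$ halfspaces. So these sets form a class of VC dimension $v=O(dk\ln k)$. By the $\eps$-net theorem \cite[Chapter 10]{matlec}, a sample from $\gamma$ of a suitable size $O(v\eps^{-1}\ln\eps^{-1})\le(C_3k)^{k/2}$ meets all of them with probability at least $1/2$. By normal tail bounds, with probability tending to one the sample points $u_i$ also satisfy
\[
|u_i|^2\ge d/2,\qquad|\ip{u_i}e|\le k,\qquad|\ip{u_i}{u_j}|\le k|u_i|\quad(i\ne j).
\]
Fix such a sample. Discard the points outside $G$, and change signs so that $\ip{u_i}e\ge\tau$ for all $i$. Let $K=\{x\;|\;\ip{u_i}x\ge0\mbox{ for all }i\}$.

The point $e$ is interior to $K$. The $u_i$ span $\R^d$, since $f_1-\bar f$ can have any direction; so $K$ contains no line. Finally, suppose $u_i=\sum_{j\ne i}c_ju_j$ with $c_j\ge0$. Taking the product with $e$ gives $\sum c_j\le k/\tau\le k^2$. Taking the product with $u_i$ then gives $|u_i|\le k^3$, contrary to $|u_i|^2\ge k^7/2$. Hence every $u_i$ is normal to a facet of $K$, and $K$ is as required. \eop

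{\sc Proof of Corollary \ref{asym}.} Put $L=\ln r$, and for a fixed real $s$ let $k=2L/(\ln L-\ln\ln L+s)$. For any fixed $c>0$,
\[
\frac k2\ln(ck)=L+\big(\ln(2c)-s+o(1)\big)\frac L{\ln L}.
\]
If $s<\ln(2/C)$, the bound of Theorem \ref{random} with $\alpha=1/k$ tends to zero. So $\alpha(r)\ge1/k$ for large $r$, and a random rotation attains this depth with probability tending to one. If $s>\ln(2C)$, the cone of Theorem \ref{sharp} for $\lfloor k\rfloor$ has at most $r$ facets when $r$ is large, so $\alpha(r)\le1/k$. \eop

{\sc Proof of Corollary \ref{jensen}.} If $t$ exceeds the largest quantile of order $1-\alpha$ of $f(X)$, then $P(\{f\le t\})>1-\alpha$. So every interval of $\rho K$ that contains $\{f\le t\}$ contains $m$, and $f(m)\le t$. \eop

\end{document}
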